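\documentclass[12pt]{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\numberwithin{equation}{section}

\begin{document}

\title[Maximal tail of nonnegative $U$-statistics]{On maximal tail probability of nonnegative $U$-statistics of order two with small mean}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how much of the optimal tail bound for sums of nonnegative i.i.d.\ random variables survives for $S=\sum_{i<j\le k}h(X_i,X_j)$, where the $X_i$ are i.i.d., $h\ge0$ is symmetric and $\bE S\le\lambda$. A kernel supported on a cut violates that bound for small $\lambda$. We prove that for all $k\ge4$ and $0<\lambda\le10^{-8}$ such kernels are the only maximizers of $\bP(S\ge1)$. For $k=3$ and $\lambda<1$ we show that Markov's inequality is optimal if and only if $\lambda\le3/4$. In the same ranges we obtain an asymptotic solution of the analogue of Erd\H{o}s' matching problem for partial Steiner systems.
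\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_k$ be independent and identically distributed (\emph{i.i.d.}) points of a probability space $(\Omega,\mu)$, and let $h:\Omega^2\to[0,\infty)$ be a \emph{kernel}, that is, a symmetric measurable function. We study the quantity
\[
u_k(\lambda)=\sup\bP(S\ge1),\qquad S=\sum_{1\le i<j\le k}h(X_i,X_j),
\]
where $(\Omega,\mu)$ and $h$ range over all choices with $\bE S\le\lambda$. Other thresholds reduce to $1$ by scaling. A constant kernel gives $u_k(\lambda)=1$ for $\lambda\ge1$, and Markov's inequality gives $u_k(\lambda)\le\lambda$.

If $\Omega=[0,\infty)$ and $h(x,y)=(x+y)/(k-1)$, then $S=X_1+\dots+X_k$. For this kernel and $\lambda\le1$, \L{}uczak, Mieczkowska and \v{S}ileikis~\cite{LMS} conjectured that the optimal bound is
\begin{equation}\label{eq:LMS}
\bP(S\ge1)\le\max\bigl\{1-(1-\lambda/k)^k,\ \lambda^k\bigr\}.
\end{equation}
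They proved this for $k=3$, and for $k\ge5$ when $\lambda<k/(2k-1)$. The case $k=2$ is due to Hoeffding and Shrikhande~\cite{HS}. After the range had been extended in~\cite{FK,Fu}, Chi, Sun and Wang~\cite{CSW} proved \eqref{eq:LMS} in full. Samuels' conjecture~\cite{Sam}, which allows the summands to have different distributions, was proved by Ling~\cite{Ling}.

There is a reason to hope that a bound of this kind holds for all kernels. Hoeffding~\cite{Hoe} observed that $S$ is an average of sums of $\lfloor k/2\rfloor$ i.i.d.\ variables, so that bounds on convex functions of such sums carry over to $S$. One might thus expect \eqref{eq:LMS} to hold at least with $\lfloor k/2\rfloor$ in place of $k$.

The following example shows that it does not. Given $k\ge3$ and $0\le\lambda\le k/4$, define $\gamma\in[0,1/2]$ and $F_k(\lambda)$ by
\begin{equation}\label{eq:F}
\lambda=k\gamma(1-\gamma),\qquad F_k(\lambda)=1-\gamma^k-(1-\gamma)^k.
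\end{equation}
Take $A\subset\Omega$ with $\mu(A)=\gamma$. The \emph{cut kernel} of $A$ equals $1/(k-1)$ if exactly one of its arguments lies in $A$, and $0$ otherwise. If $a$ of the $k$ points fall in $A$, then $S=a(k-a)/(k-1)$. Hence $\bE S=\lambda$ and $\bP(S\ge1)=F_k(\lambda)$. Since $\gamma^2+(1-\gamma)^2=1-2\lambda/k$, for $\lambda>0$ we get
\[
u_k(\lambda)\ge F_k(\lambda)>1-(1-2\lambda/k)^{k/2}>1-(1-\lambda/k)^k.
\]
So, for small $\lambda$, the cut kernel violates \eqref{eq:LMS}, and for even $k$ it also violates the weaker bound proposed above.

Our main theorem says that for small $\lambda$ no kernel does better.

\begin{theorem}\label{thm:main}
For every $k\ge4$ and $0<\lambda\le10^{-8}$ we have
\[
u_k(\lambda)=F_k(\lambda).
\]
The supremum is attained only when $h$ agrees almost everywhere with the cut kernel of a set of measure $\gamma$.
\end{theorem}

For instance, $F_4(\lambda)=\lambda-\lambda^2/8$ and $F_5(\lambda)=\lambda-\lambda^2/5$. In general $F_k(\lambda)=\lambda-\frac{k-3}{2k}\lambda^2+O(\lambda^3)$, which agrees up to the second order with \eqref{eq:LMS} for $k/3$ summands. We are not aware of an earlier determination of $u_k(\lambda)$ for any $k\ge4$ and $0<\lambda<1$. The constant $10^{-8}$ has not been optimized. Since it does not depend on $k$, the range is optimal up to an absolute factor, as is the range in~\cite{LMS}.

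For three points $F_3(\lambda)=\lambda$, so Markov's inequality cannot be improved at all. We find exactly where this stops being true.

\begin{theorem}\label{thm:three}
If $0\le\lambda\le3/4$, then $u_3(\lambda)=\lambda$. If $3/4<\lambda<1$, then
\[
u_3(\lambda)\le\lambda-\tfrac1{800}(1-\lambda)(\lambda-3/4)^2.
\]
\end{theorem}

The second term of \eqref{eq:LMS} also has a natural counterpart. The \emph{clique kernel}, equal to $1/\binom k2$ on $C\times C$ for a set $C$ of measure $\sqrt\lambda$ and to $0$ elsewhere, gives $\bP(S\ge1)=\lambda^{k/2}$. For $\lambda$ close to $1$ it beats every cut kernel, because $F_k\le1-2^{1-k}$. Nevertheless it is never optimal, so that, in contrast with \eqref{eq:LMS}, these two constructions do not describe $u_k$ on the whole interval.

\begin{theorem}\label{thm:clique}
For every $k\ge3$ and $0<\lambda<1$ we have $u_k(\lambda)>\lambda^{k/2}$.
\end{theorem}

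In~\cite{LMS} the tail bound was deduced from known theorems on matchings in hypergraphs. Here the implication runs the other way. We prove the three theorems directly, without using \eqref{eq:LMS}, and apply them to the hypergraph problem described in the next section.

\section{The hypergraph packing problem}

Let $H=(V,E)$ be a $k$-uniform hypergraph, $k\ge3$. A \emph{partial Steiner system} in $H$ is a family of edges no two of which share a pair of vertices. Write $\nu_2(H)$ for the largest size of such a family. This parameter was studied by Aharoni and Zerbib~\cite{AZ} in connection with Tuza's conjecture. Let $e_k(n,s)$ be the maximum of $|E|$ subject to $|V|=n$ and $\nu_2(H)\le s$.

Pelekis and Rocha~\cite{PR} proposed finding $e_k(n,s)$ as part of a generalization of Erd\H{o}s' matching problem. They showed that for $n\ge4k\binom k2^2(s+1)$ it is best to take all $k$-sets containing one of $s$ disjoint pairs. Their result and their conjecture concern $s=O(n)$, whereas $\nu_2(H)$ can be as large as $(1-o(1))n^2/(k(k-1))$. At that other end, Lee~\cite{Lee} gave a codegree condition forcing a complete Steiner triple system. We consider quadratic $s$ and put
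\[
\pi_k(\lambda,n)=e_k\Bigl(n,\frac{\lambda n^2}{k(k-1)}\Bigr)\Big/\binom nk .
\]

\begin{corollary}\label{cor}
If $k\ge4$ and $0<\lambda<10^{-8}$, or if $k=3$ and $0<\lambda\le3/4$, then $\lim_{n\to\infty}\pi_k(\lambda,n)=F_k(\lambda)$. If $3/4<\lambda<1$, then $\limsup_{n\to\infty}\pi_3(\lambda,n)<\lambda$.
\end{corollary}

For the lower bound, fix $A\subset V$ with $|A|=\lfloor\gamma n\rfloor$ and take all $k$-sets meeting both $A$ and $V\setminus A$. The density of this hypergraph tends to $F_k(\lambda)$. Each edge contains at least $k-1$ pairs crossing the cut, so $\nu_2\le\gamma(1-\gamma)n^2/(k-1)$, as required.

The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:three} and the next lemma. Its proof adapts the duality and sampling argument of~\cite{AFHRRS,LMS}; approximate covers are used for ordinary matchings in~\cite{CLZ}. We need Kahn's form~\cite{Kahn} of the Frankl--R\"odl--Pippenger theorem: \emph{for every $r$ and $\varepsilon>0$ there is $\sigma>0$ such that, if $f$ is a nonnegative weighting of the edges of an $r$-uniform hypergraph with total weight at most $1$ at each vertex and at most $\sigma$ at each pair of distinct vertices, then there is a matching of size at least $(1-\varepsilon)\sum_ef(e)$.}

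\begin{lemma}\label{lm:transfer}
If $0<\lambda<\lambda'\le1$, then $\limsup_{n\to\infty}\pi_k(\lambda,n)\le u_k(\lambda')$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ with $\lambda<(1-\varepsilon)\lambda'$. Let $H=(V,E)$ attain $\pi_k(\lambda,n)$, and let $M=\varepsilon^{-2}/\binom{n-2}{k-2}$. Maximize $\sum_ef(e)$ over all $f:E\to[0,M]$ with $\sum_{e\supset p}f(e)\le1$ for every pair $p$. Two distinct pairs span at least three vertices, so the edges containing both have total weight at most $M\binom{n-3}{k-3}=o(1)$. Regard each edge as a set of $\binom k2$ pairs. Kahn's theorem then shows that the maximum is at most $(1+o(1))\nu_2(H)$.

By linear programming duality there are weights $w(p)\ge0$ and $z(e)\ge0$ such that $\sum_{p\subset e}w(p)+z(e)\ge1$ for all $e\in E$ and
\[
\sum_pw(p)+M\sum_ez(e)\le(\lambda+o(1))\binom n2\Big/\binom k2.
\]
For large $n$ this gives $\sum_ez(e)\le\varepsilon^2\binom nk$, so at most $\varepsilon\binom nk$ edges have $z(e)>\varepsilon$. Let $\mu$ be uniform on $V$ and let $h=w/(1-\varepsilon)$, with zeros on the diagonal. Then $\bE S\le\lambda'$ for large $n$, and $S\ge1$ whenever the sample forms an edge with $z(e)\le\varepsilon$. Thus
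\[
k!\,n^{-k}\Bigl(|E|-\varepsilon\binom nk\Bigr)\le u_k(\lambda').
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We compare $h$ with a rounded kernel, which is the sum of the cut kernel of a set $A$ and the indicator of a graph on $\Omega\setminus A$. First we solve the problem for rounded kernels. Next we prove two inequalities for i.i.d.\ sums. Finally we use them to show that rounding is profitable when each unit of mean is charged at the rate $F_k'(\lambda)$.

Throughout this section $k\ge4$, $m=k-1$ and $F=F_k$. By \eqref{eq:F},
\[
F'(\lambda)=\frac{(1-\gamma)^{k-1}-\gamma^{k-1}}{1-2\gamma}
\]
is the average of the strictly convex function $(k-1)s^{k-2}$ over $[\gamma,1-\gamma]$. Therefore $F$ is strictly increasing and strictly concave on $[0,k/4]$, and
\begin{equation}\label{eq:slope}
1\ge F'(\lambda)\ge(1-\gamma)^{k-2}\ge1-k\gamma\ge1-2\lambda.
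\end{equation}

The first lemma is the inequality of Moon and Moser~\cite{MM}. We include its proof for probability spaces.

\begin{lemma}\label{lm:MM}
Let $Y_1,Y_2,\dots$ be i.i.d.\ points, and let a symmetric measurable set of pairs, called \emph{heavy}, have probability $\xi$. Let $q_n$ be the probability that no pair $(Y_i,Y_j)$, $i<j\le n$, is heavy. If $r\ge2$ and $(r-1)\xi\le1$, then
\[
q_r\ge\prod_{i=0}^{r-1}(1-i\xi)\ge\bigl(1-(r-1)\xi\bigr)^{r/2}.
\]
\end{lemma}

\begin{proof}
Let $2\le n<r$. Let $E$ be the event that $Y_1,\dots,Y_n$ span no heavy pair. For $i\le n$ let $E_i$ be the same event with $Y_i$ replaced by $Y_{n+1}$. Conditioning on the $n-1$ common points and using the Cauchy--Schwarz inequality, we get $\bP(E\cap E_i)\ge q_n^2/q_{n-1}$. If $E$ and two of the $E_i$ occur, then all $n+1$ points span no heavy pair. Hence
\[
nq_n^2/q_{n-1}\le q_n+(n-1)q_{n+1}.
\]
For $d_n=1-q_{n+1}/q_n$ this reads $(n-1)d_n\le nd_{n-1}$. As $d_1=\xi$, induction gives $d_n\le n\xi$, and also shows that all denominators are positive. This proves the first inequality. The second follows from $(1-i\xi)(1-(r-1-i)\xi)\ge1-(r-1)\xi$.
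\end{proof}

\begin{lemma}\label{lm:rounded}
Let $0\le\alpha\le1/2$, $\beta=1-\alpha$ and $0\le\xi\le1/m$. If $\Lambda=k\alpha\beta+\beta^2\binom k2\xi$ is at most $k/4$, then
\[
\alpha^k+\beta^k(1-m\xi)^{k/2}\ge1-F(\Lambda),
\]
with equality only for $\xi=0$.
\end{lemma}

\begin{proof}
Write $\Lambda=k\gamma(1-\gamma)$ with $\gamma\le1/2$. Then $\gamma\ge\alpha$, strictly if $\xi>0$. For $v=\beta^2(1-m\xi)$ we have
\[
\alpha^2+v=1-2\Lambda/k=\gamma^2+(1-\gamma)^2,
\]
so $\alpha^2\le\gamma^2\le(1-\gamma)^2\le v$. Now use the strict convexity of $s^{k/2}$.
\end{proof}

For $s\ge0$ let $\chi(s)=\min\{s,|1-s|\}$ be the distance from $s$ to $\{0,1\}$, and let
\[
\psi(s)=1-s+\chi(s)=\min\{1,2(1-s)_+\}.
\]
The function $\chi$ is $1$-Lipschitz, $\psi$ is $2$-Lipschitz, and
\begin{equation}\label{eq:chi}
(1-s)_+\le\psi(s)\le\ind_{\{s<1\}},\qquad \ind_{\{s\le1/2\}}\ge1-s-\chi(s).
\end{equation}
The next lemma is in the spirit of the Friedgut--Kalai--Naor theorem~\cite{FKN}. What matters for us is that the bound is linear in $1-\delta$.

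\begin{lemma}\label{lm:chi}
If $G$ is a sum of $m$ nonnegative i.i.d.\ random variables and $\delta=\bE G<1$, then $\bE\psi(G)\ge(1-\delta)(1+\delta^2/10)$.
\end{lemma}

\begin{proof}
We must show that $\eta=\bE\chi(G)\ge\delta^2(1-\delta)/10$, and we may assume $\eta<1-\delta$. Write $G=a+b$, where $a$ is the sum of the first $\lfloor m/2\rfloor$ terms. Both $\bE a$ and $\bE b$ lie in $[\delta/3,2\delta/3]$. By \eqref{eq:chi}, $z=\bP(G\le1/2)\ge1-\delta-\eta>0$.

Let $(a',b')$ be an independent copy of $(a,b)$. If $G\le1/2$, then $a+b=\chi(G)$, and so
\[
\chi(a')+\chi(b')\le\chi(a'+b)+\chi(a+b')+\chi(G).
\]
Integrating over this event gives $\bE\chi(a)+\bE\chi(b)\le3\eta/z$.

Put $\rho(s)=s-\chi(s)=\min\{1,(2s-1)_+\}$. We have $\chi(a+b)\ge\rho(a)\rho(b)$. Indeed, the right-hand side vanishes unless $a,b>1/2$, and in that case $\chi(a+b)=a+b-1\ge(\rho(a)+\rho(b))/2$. By independence,
\[
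\eta\ge\bigl(\bE a-\bE\chi(a)\bigr)\bigl(\bE b-\bE\chi(b)\bigr)\ge\frac{2\delta^2}9-\frac{2\delta\eta}z.
\]
Consequently
\[
\eta\ge\frac{2\delta^2}9\cdot\frac z{z+2\delta}\ge\frac{2\delta^2}9\cdot\frac{1-\delta-\eta}{1+\delta},
\]
and the claim follows since $1+\delta+2\delta^2/9\le20/9$.
\end{proof}

\begin{lemma}\label{lm:plus}
Let $W=\sum_{i=1}^mw(Y_i)$, where the $Y_i$ are i.i.d., $w$ is bounded and $\bE w(Y_1)\ge0$. Let $f$ take values in $[0,1]$ and vanish wherever $w<0$, and put $\varphi=\bE f(Y_1)$. Then
\[
(1-m\varphi)\,m\,\bE[w(Y_1)f(Y_1)]\le\bE W_+.
\]
\end{lemma}

\begin{proof}
By independence,
\begin{align*}
\bE W_+&\ge\bE\Bigl[W\Bigl(1-\prod_{i=1}^m(1-f(Y_i))\Bigr)\Bigr]\\
&=m\bigl(1-(1-\varphi)^{m-1}\bigr)\bE w(Y_1)+m(1-\varphi)^{m-1}\bE[w(Y_1)f(Y_1)].
\end{align*}
Both terms are nonnegative, and $(1-\varphi)^{m-1}\ge1-m\varphi$.
\end{proof}

We turn to the rounding. Replacing $h$ by $\min\{h,1\}$ does not change the event $\{S\ge1\}$, and it lowers $\bE S$ unless $h\le1$ almost everywhere. As $F$ is strictly increasing, both assertions of Theorem~\ref{thm:main} reduce to the case
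\[
h\le1,\qquad 0<\bE S=\lambda\le10^{-8},
\]
which we assume for the rest of the section. Define
\[
A=\Bigl\{x:\ m\int h(x,y)\,d\mu(y)>\frac1{100}\Bigr\},\qquad B=\Omega\setminus A,
\]
and let $\alpha=\mu(A)$, $\beta=\mu(B)$. The function defining $A$ has mean $2\lambda/k$, so
\begin{equation}\label{eq:alpha}
1-\beta^k\le k\alpha\le200\lambda\le2\cdot10^{-6}.
\end{equation}
Let $Y_1,\dots,Y_k$ be i.i.d.\ with distribution $\mu(\cdot\mid B)$, and for $x\in\Omega$ put
\[
G_x=\sum_{i=1}^mh(x,Y_i),\qquad\delta(x)=\bE G_x.
\]
We have $\delta(x)\le1/(100\beta)$ on $B$ and $\delta(x)\ge1/100-m\alpha$ on $A$. Thus, with $t=1/99$,
\begin{equation}\label{eq:deg}
\delta(x)\le t\quad(x\in B),\qquad\delta(x)\ge1/101\quad(x\in A).
\end{equation}

Call a pair $(y,y')\in B^2$ \emph{heavy} if $h(y,y')>1/2$, and \emph{light} otherwise. For $p=\{i,j\}$ write $h_p=h(Y_i,Y_j)$, let $I_p$ be the indicator that $(Y_i,Y_j)$ is heavy, and let $l_p=h_p(1-I_p)$. Denote by $T_n$, $N_n$ and $L_n$ the sums of $h_p$, $I_p$ and $l_p$, respectively, over all pairs $p\subset\{1,\dots,n\}$. Set
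\[
\xi=\bE I_p,\quad\kappa=\binom k2\xi,\quad\ell=\bE L_k,\quad D=\binom k2\bE[(1-h_p)I_p].
\]
Then $\bE T_k=\kappa+\ell-D$. Since $\beta^2\,\bE T_k\le\lambda$ and $I_p\le2h_p$, we have $\ell\le2\lambda$ and $\kappa\le4\lambda$.

The next two lemmas deal with samples that have no point, or exactly one point, in $A$.

\begin{lemma}\label{lm:zero}
$\bP(T_k<1)\ge(1-m\xi)^{k/2}+\frac32D-\frac18\ell$.
\end{lemma}

\begin{proof}
We drop the index $k$. Clearly
\begin{equation}\label{eq:split}
\bP(T<1)\ge\bP(N=0)-\bP(L\ge1)+\bP(N=1,\ T<1).
\end{equation}
Fix $p=\{i,j\}$. Separating the pairs disjoint from $p$ from those which meet it, and using \eqref{eq:deg}, we get
\begin{equation}\label{eq:cond}
\bE[L-l_p\mid Y_i,Y_j]\le\ell+2t,\qquad\bE[N-I_p\mid Y_i,Y_j]\le\kappa+4t.
\end{equation}
If $L\ge1$, then $\sum_pl_p(L-l_p)\ge L(L-1/2)\ge1/2$. Hence $\bP(L\ge1)\le2\ell(\ell+2t)$.

Next, we claim that
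\[
\ind_{\{N=1,\,T<1\}}\ge\sum_p2I_p\bigl[(1-h_p)\bigl(1-(N-I_p)\bigr)-L\bigr].
\]
Indeed, a term on the right is positive only if $p$ is the unique heavy pair and $h_p+L<1$, and then it is at most $2(1-h_p)\le1$. Since $l_pI_p=0$, \eqref{eq:cond} gives $\bE[NL]\le\ell(\kappa+4t)$. Using \eqref{eq:cond} once more,
\[
\bP(N=1,\ T<1)\ge2D(1-\kappa-4t)-2\ell(\kappa+4t).
\]
Insert these bounds and Lemma~\ref{lm:MM} into \eqref{eq:split}, and note that $2\ell+2\kappa+12t<1/8$ and $2(1-\kappa-4t)>3/2$.
\end{proof}

\begin{lemma}\label{lm:one}
For every $x\in A$,
\[
\beta^{k-2}\,\bP(G_x+T_m<1)\ge(1-\delta(x))_+-2\ell.
\]
\end{lemma}

\begin{proof}
Write $G=G_x$ and $\delta=\delta(x)$. We may assume $\delta<1$. If $N_m=0$, then $T_m=L_m$, so \eqref{eq:chi} and the Lipschitz property of $\psi$ give
\[
\bP(G+T_m<1)\ge J-2\ell,\qquad\text{where }J=\bE[\psi(G)\ind_{\{N_m=0\}}].
\]
By \eqref{eq:alpha} it is enough to prove that $J\ge(1+9\cdot10^{-6})(1-\delta)$.

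If $\delta\le3/4$, then Lemma~\ref{lm:chi} yields
\[
J\ge\bE\psi(G)-\kappa\ge(1-\delta)(1+\delta^2/10-4\kappa).
\]
This suffices, because $\delta^2/10>9.8\cdot10^{-6}$ by \eqref{eq:deg}, while $4\kappa\le1.6\cdot10^{-7}$.

If $\delta>3/4$, we need to show that heavy pairs remove only a small fraction of $\bE\psi(G)$. Let $w(y)=1/m-h(x,y)$ and $W=\sum_{i\le m}w(Y_i)=1-G$, so that $\bE w(Y_1)>0$. For $i<j\le m$,
\[
W_+\le\bigl(W-w(Y_i)-w(Y_j)\bigr)_++w(Y_i)_++w(Y_j)_+.
\]
The first term on the right is independent of $I_{\{i,j\}}$, and by Jensen's inequality its mean is at most $\bE W_+$. Multiplying by $I_{\{i,j\}}$ and summing, we obtain
\[
\bE[W_+N_m]\le\kappa\,\bE W_++m\,\bE[w(Y_1)_+b(Y_1)],
\]
where $b(y)=(m-1)\bP(h(y,Y_1)>1/2)\le2t$ for $y\in B$. Apply Lemma~\ref{lm:plus} to $f=b\,\ind_{\{w>0\}}/(2t)$, for which $m\varphi\le\kappa/t<10^{-5}$. This gives
\[
\bE[W_+N_m]\le\Bigl(\kappa+\frac{2t}{1-10^{-5}}\Bigr)\bE W_+\le0.021\,\bE W_+.
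\]
Since $W_+\le\psi(G)\le2W_+$, Lemma~\ref{lm:chi} now shows that
\[
J\ge0.958\,\bE\psi(G)\ge0.958\,(1+9/160)(1-\delta)>1.01(1-\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar\delta$ be the average of $\delta$ over $A$, and let $\lambda_A$ be the mean of $S$ given that all $k$ points lie in $A$. If $\alpha=0$, put $\bar\delta=1$ and $\lambda_A=0$. Splitting pairs according to their position,
\[
\lambda=\alpha^2\lambda_A+k\alpha\beta\bar\delta+\beta^2(\kappa+\ell-D).
\]
The mean of $S$ for the rounded kernel is $\Lambda=k\alpha\beta+\beta^2\kappa<1$, and so
\begin{equation}\label{eq:mean}
k\alpha\beta(1-\bar\delta)=\Lambda-\lambda+\alpha^2\lambda_A+\beta^2(\ell-D).
\end{equation}

Let $\theta=F'(\lambda)$. By \eqref{eq:slope}, $1-2\lambda\le\theta\le1$; in particular $(1-\delta(x))_+\ge\theta(1-\delta(x))$. We count only the samples with $0$, $1$ or $k$ points in $A$, using Lemma~\ref{lm:zero}, Lemma~\ref{lm:one} and Markov's inequality, respectively:
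\begin{align*}
\bP(S<1)\ge{}&\beta^k\Bigl[(1-m\xi)^{k/2}+\tfrac32D-\tfrac18\ell\Bigr]\\
&+k\alpha\beta\bigl[\theta(1-\bar\delta)-2\ell\bigr]+\alpha^k(1-\lambda_A).
\end{align*}
By Lemma~\ref{lm:rounded}, \eqref{eq:mean} and the concavity of $F$,
\begin{equation}\label{eq:final}
\bP(S<1)\ge1-F(\Lambda)+\theta(\Lambda-\lambda)+R\ge1-F(\lambda)+R,
\end{equation}
where, in view of \eqref{eq:alpha},
\begin{align*}
R&=\bigl(\theta\beta^2-\tfrac18\beta^k-2k\alpha\beta\bigr)\ell+\bigl(\tfrac32\beta^k-\theta\beta^2\bigr)D+(\theta\alpha^2-\alpha^k)\lambda_A\\
&\ge\tfrac13(\ell+D+\alpha^2\lambda_A)\ge0.
\end{align*}
Thus $\bP(S\ge1)\le F(\lambda)$, and the cut kernel attains this value.

Suppose that $\bP(S\ge1)=F(\lambda)$. Then $R=0$ and both inequalities in \eqref{eq:final} are equalities, whence $\xi=0$ and $\Lambda=\lambda$. So $h$ vanishes almost everywhere on $A^2\cup B^2$, we have $\alpha=\gamma>0$, and $\bar\delta=1$ by \eqref{eq:mean}. The samples contained in $A$ or in $B$ already have probability $1-F(\lambda)$, so almost every other sample has $S\ge1$. In particular, for almost every $x\in A$ we have $G_x\ge1$ almost surely, and then $G_x=1$ because $\bar\delta=1$. A sum of i.i.d.\ variables is constant only if its terms are. Hence $h=1/m$ almost everywhere on $A\times B$.
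\end{proof}

\section{Proofs of Theorems~\ref{thm:three} and~\ref{thm:clique}}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For $\lambda\le3/4$ the cut kernel attains Markov's bound. Let $3/4<\lambda<1$. Truncating $h$ at $1$ and then taking a convex combination with the constant kernel $1$, we may assume that $h\le1$ and $\bE S=\lambda$. Put $\eta=\bE\chi(S)$ and $z=\bP(S\le1/2)$. By \eqref{eq:chi},
\[
\bP(S\ge1)\le\lambda-\eta,\qquad z\ge1-\lambda-\eta.
\]
It remains to bound $\eta$ from below. We may assume $\eta<1-\lambda$, so that $z>0$.

We first show that $h$ is nearly half-integral. Take five i.i.d.\ points, and write $h_{ij}=h(X_i,X_j)$ and $S_{ijl}=h_{ij}+h_{il}+h_{jl}$. For $v=4,5$,
\[
2h_{1v}=S_{12v}+S_{13v}-S_{23v}-(h_{12}+h_{13}-h_{23}),
\]
and $2h_{45}=2S_{145}-2h_{14}-2h_{15}$. Let $\|\cdot\|$ denote the distance to the nearest integer. If $S_{123}\le1/2$, then $|h_{12}+h_{13}-h_{23}|\le\chi(S_{123})$, and therefore
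\[
\|2h_{45}\|\le2\chi(S_{145})+2\chi(S_{123})+\sum_{v=4,5}\ \sum_{1\le i<j\le3}\chi(S_{ijv}).
\]
The event $\{S_{123}\le1/2\}$ is independent of $h_{45}$, so $\bE\|2h_{45}\|\le10\eta/z$.

Round $h$ to the nearest element of $\{0,1/2,1\}$, rounding ties down. Call the resulting kernel $g$ and its $U$-statistic $S'$. Then $\bE|S-S'|\le15\eta/z$. With $\varepsilon=16\eta/z$ we get $\bE\chi(S')\le\varepsilon$ and $\bE S'\ge\lambda-\varepsilon$.

Let $p$ and $q$ be the probabilities that $g(X_1,X_2)$ equals $1$ and $1/2$, respectively. By the Cauchy--Schwarz inequality, $g(X_1,X_2)=g(X_1,X_3)=1$ with probability at least $p^2$, and then $\chi(S')\ge1$. Thus $p\le\sqrt\varepsilon$. If $q\ge1/2$, then by Lemma~\ref{lm:MM} with $r=3$ and $\xi=1-q$, all three values of $g$ equal $1/2$ with probability at least $q(2q-1)\ge q-1/2$, and then $\chi(S')=1/2$. So in any case $q\le1/2+2\varepsilon$. It follows that
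\[
\lambda\le3p+\tfrac32q+\varepsilon\le\tfrac34+3\sqrt\varepsilon+4\varepsilon.
\]
Hence $\lambda-3/4\le7\sqrt\varepsilon$, this being trivial if $\varepsilon>1$. Squaring,
\[
784\eta\ge z(\lambda-3/4)^2\ge(1-\lambda)(\lambda-3/4)^2-\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Take sets $Q\subset C\subset\Omega$ of measures $q$ and $c$. Let $h$ equal $1/\binom k2$ on $C\times C$, equal $2/k$ on pairs with one point in $Q$ and the other outside $C$, and vanish elsewhere. If the sample meets $Q$ and has $a$ points outside $C$, then
\[
S\ge\frac{(k-a)(k-a-1)}{k(k-1)}+\frac{2a}k=1+\frac{a(a-1)}{k(k-1)}\ge1.
\]
Also $S=1$ if the sample lies in $C\setminus Q$. Therefore
\[
\bP(S\ge1)\ge1-(1-q)^k+(c-q)^k,\qquad\bE S=c^2+2(k-1)(1-c)q.
\]
For small $q\ge0$ the equation $\bE S=\lambda$ defines a smooth function $c=c(q)$ with $c(0)=c_0=\sqrt\lambda$ and $c'(0)=-(k-1)(1-c_0)/c_0$. At $q=0$ our lower bound equals $\lambda^{k/2}$, and its derivative is
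\[
k\bigl[1-c_0^{k-1}-(k-1)(1-c_0)c_0^{k-2}\bigr].
\]
The expression in brackets is the probability that a binomial variable with parameters $k-1$ and $1-c_0$ is at least $2$. It is positive for $k\ge3$, so every sufficiently small $q>0$ gives $\bP(S\ge1)>\lambda^{k/2}$.
\end{proof}

\end{document}
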